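# The Price of an Unknown Test Distribution in Offline Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_p$ pessimistic rules of Li, Ma and Srebro pay only for the *mean* feature of the optimal policy, but they must be given the test distribution. We determine what is lost when that distribution is seen only through $m$ unlabeled contexts. With $n$ logged rewards, the price is, up to logarithmic factors, the expected nuclear norm of a matrix of $m+1$ centered and whitened optimal features, divided by $(m+1)\sqrt n$. Our lower bound holds for every finitely supported law of the optimal feature, already with two actions. A single rule attains the guarantee of $\ell_\infty$ pessimism plus this price and a lower-order term, which we show is also unavoidable.

## 1 Introduction

Guarantees for offline policy learning measure how well the data cover a good policy. In a linear contextual bandit, let $X\in\mathbb R^d$ be the feature of the optimal action at a random test context, whitened by the logged covariance. Pointwise pessimism pays for $\mathbb E\|X\|_2$ [2]. Li, Ma and Srebro [1] move the expectation inside the norm. Their rule $\hat\pi_p$ has suboptimality
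$$\tilde O\big(d^{1/p}\|\mathbb EX\|_q/\sqrt n\big),\qquad 1/p+1/q=1,$$
and their rule $\hat\pi_\infty$, called PUNC, satisfies all these bounds at once.

The gain can be arbitrarily large, because features at different contexts may cancel. To exploit the cancellation, however, $\hat\pi_p$ takes the exact test distribution as input. A learner usually has only a sample from it. We therefore ask:

> *How much of the mean-feature guarantee survives when the test distribution must be learned?*

The tabular hard instances of [1] cannot answer this, since tabular PUNC does not use the test distribution. For general features we show that a second complexity measure $\mathfrak N$ appears. It is a nuclear norm and, unlike the complexity of PUNC, it is rotation invariant.

### Roadmap

Section 2 defines $\mathfrak N$. Section 3 builds a confidence set from the sampled contexts and analyzes the resulting rule. Section 4 gives the lower bounds. All proofs are in the appendices. Our contributions are as follows.

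- For **each law of $X$**, the minimax risk over instances with that law is $\tilde\Theta(\mathfrak N/\sqrt n)$ (Theorem 2 and Proposition 1). With a known test distribution, the same risk is zero.
- One rule, which does not know the law, pays $\|\mathbb EX\|_1+\mathfrak N$ and a lower-order term (Theorem 1). No rule can drop that term (Theorem 3).
- We find the minimax rate over the $\ell_q$-constrained classes with a second-moment bound, for every $m$ (Corollary 1). The guarantee of PUNC needs $d$ times as many contexts as that of $\hat\pi_2$.
- With exponentially many actions, the price for each sign-invariant law becomes the $\ell_1$ norm of an empirical mean (Theorem 4).

## 2 Problem setup

There are $A\ge2$ actions and finitely many states; no bound depends on the number of states. Mean rewards are $r(s,a)=\phi(s,a)^\top\theta^\star$ for a known feature map $\phi$. As in [1], the learner sees $n$ rewards at fixed state-action pairs, whose feature covariance $\Sigma=\frac1n\sum_i\phi_i\phi_i^\top$ is invertible. The noise variables are independent and satisfy $\mathbb Ee^{\lambda\eta}\le e^{\lambda^2/2}$.

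The test distribution $\rho$ is **unknown**. The learner receives $m\ge0$ contexts $s_1,\dots,s_m$, drawn i.i.d. from $\rho$ and independently of the rewards. Put $N=m+1$. For an optimal policy $\pi^\star$, define
$$\mathrm{SubOpt}(\hat\pi)=\mathbb E_{s\sim\rho}\big[r(s,\pi^\star(s))-r(s,\hat\pi(s))\big].$$
Let $\Delta$ be the largest gap $r(s,a)-r(s,b)$ on the support of $\rho$.

**Whitening.** Set $\psi=\Sigma^{-1/2}\phi$, $\vartheta=\sqrt n\,\Sigma^{1/2}\theta^\star$ and $Y=\sqrt n\,\Sigma^{1/2}\hat\theta_{\rm ols}$. Then
$$r(s,a)=\frac{\langle\psi(s,a),\vartheta\rangle}{\sqrt n},\qquad Y=\vartheta+g,\qquad \mathbb Ee^{\langle u,g\rangle}\le e^{\|u\|_2^2/2}\ \text{ for all }u. \tag{1}$$
With standard Gaussian noise, $g\sim\mathcal N(0,I)$ and $Y$ is a sufficient statistic of the rewards.

**Complexity measures.** Let $X=\psi(s,\pi^\star(s))$ for $s\sim\rho$, and let $v=\mathbb EX$. Let $X_1,\dots,X_N$ be independent copies of $X$, with average $\bar X$. The complexity used in [1] is $\mathfrak C_q=\|v\|_q$. Ours is
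$$\mathfrak N=\frac1N\,\mathbb E\,\big\|[X_1-v,\dots,X_N-v]\big\|_{\rm nuc},$$
where $\|Z\|_{\rm nuc}=\operatorname{tr}(ZZ^\top)^{1/2}$. The triangle inequality and the concavity of $M\mapsto\operatorname{tr}M^{1/2}$ give
$$\mathfrak N\le\min\Big\{\mathbb E\|X-v\|_2,\ \operatorname{tr}\big(\operatorname{Cov}(X)^{1/2}\big)/\sqrt N\Big\}.$$
The first bound is exact at $m=0$. The second is asymptotically exact as $m\to\infty$.

**Notation.** We write $D$ for the Euclidean diameter of the support of $X$, and $\Pi_F$ for the orthogonal projection onto a subspace $F$. Negative powers of a singular matrix are taken on its range.

## 3 Pessimism with sampled contexts

### 3.1 A confidence set built from the observed features

Fix $\delta\in(0,1)$, and set
$$K=d+2NA,\qquad \beta=2\sqrt{\log(3K/\delta)}.$$
The *dictionary* of a multiset $T$ of $N$ states consists of the basis vectors $e_1,\dots,e_d$ and all features $\psi(s,a)$ with $s\in T$. Define
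$$\Xi_T=\big\{\xi:\ \|\Pi_F\xi\|_2^2\le\beta^2\dim F\ \text{ for every }F\text{ spanned by dictionary elements}\big\}.$$
The confidence set for $\vartheta$ is $Y+\Xi_T$, and its penalty is the norm $\|x\|_T=\max_{\xi\in\Xi_T}\langle x,\xi\rangle$.

**Lemma 1.** *For any fixed dictionary with at most $K$ elements, $\mathbb P(g\notin\Xi_T)\le\delta$.*

The next lemma converts these subspace constraints into nuclear norm bounds.

**Lemma 2.** *Let $M=\sum_ix_ix_i^\top$. If $\|\Pi_F\xi\|_2^2\le b\dim F$ for every $F$ spanned by some of the $x_i$, then $\xi^\top M^{1/2}\xi\le b\operatorname{tr}M^{1/2}$.*

### 3.2 The learning rule and its guarantee

Write $\bar\psi_T(\pi)=\frac1N\sum_{s\in T}\psi(s,\pi(s))$, and let
$$\pi_T=\arg\max_\pi\ \big\{\langle\bar\psi_T(\pi),Y\rangle-\|\bar\psi_T(\pi)\|_T\big\},$$
with ties broken in a fixed order. To act at a state, our rule first adds that state to the sample:
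$$\hat\pi(s)=\pi_{\{s_1,\dots,s_m,s\}}(s). \tag{2}$$

**Theorem 1.** *The rule (2) satisfies*
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le\frac{2\beta}{\sqrt n}\min\Big\{\mathbb E\|X\|_2,\ \ \mathbb E\|\bar X\|_1,\ \ \mathfrak C_1+6\mathfrak N+3\sqrt{\mathfrak N\,dD/N}\Big\}+\delta\Delta .$$

The only parameter of the rule is $\delta$, and the minimum involves only optimal features. When $\Delta\le1$, the last term can be made negligible at a logarithmic cost. Our statements "up to logarithmic factors" refer to this case.

For a fixed nondegenerate law, $\mathfrak N$ is of order $N^{-1/2}$, while $\sqrt{\mathfrak N dD/N}$ is of order $N^{-3/4}$. If the law is known, only $\mathfrak N$ remains.

**Proposition 1.** *For every finitely supported law $P$ there is a randomized rule such that, on every instance with $X\sim P$,*
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le6\beta\,\mathfrak N/\sqrt n+\delta\Delta .$$

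### 3.3 Connections to earlier learning rules

**Connection to PUNC.** If the dictionary contains only the basis vectors, then $\Xi_T$ is a cube and $\pi_T$ is PUNC for the empirical distribution of $T$. The bound $\mathbb E\|\bar X\|_1$ in Theorem 1 still holds, now with $K=d$. In the tabular case $X$ has nonnegative entries, so $\mathbb E\|\bar X\|_1=\mathfrak C_1$ and sampling costs nothing.

**Connection to learned rotations.** Li, Ma and Srebro suggest choosing the basis for PUNC from the data. For orthogonal matrices $U$,
$$\operatorname{tr}\big(\operatorname{Cov}(X)^{1/2}\big)=\min_U\sum_j\sqrt{\operatorname{Var}\big((UX)_j\big)}.$$
For large $m$, the rule (2) therefore pays for the sampling error as if it knew the best basis.

**Connection to actor-critic methods.** One can treat the draw of the context as an extra step of an MDP. With normalized features and parameters, Theorem 1 of Zanette et al. [5] then adds $\tilde O(\sqrt{d/m})$ to the $\ell_2$ guarantee. That term does not shrink with $n$, whereas ours decays as $1/\sqrt{nm}$.

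## 4 How many test contexts does one need?

In all lower bounds the logged design is arbitrary, the noise is standard Gaussian, and the learner may be randomized. We add test states with specified whitened features $\psi$, that is, with $\phi=\Sigma^{1/2}\psi$.

### 4.1 A lower bound for every law

**Theorem 2.** *Let $P$ be any finitely supported law on $\mathbb R^d$. There is a two-action feature map such that, for every $m\ge0$,*
$$\inf_{\hat\pi}\ \sup_{(\rho,\theta^\star):\,X\sim P}\ \mathbb E\,\mathrm{SubOpt}(\hat\pi)\ \ge\ \frac{c}{\log(2\min\{d,N\})}\cdot\frac{\mathfrak N}{\sqrt n},$$
*where $c>0$ is universal. For all sufficiently large $n$, the supremum may be restricted to $\Delta\le1$.*

Together with Proposition 1, this determines the minimax risk for each law up to logarithmic factors. If $\rho$ were also known, the risk would be zero, since any policy with mean feature $v$ is optimal. Thus $\mathfrak N/\sqrt n$ is entirely the cost of not knowing $\rho$.

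In particular, take $P$ centered. Then every $\mathfrak C_q$ vanishes, and every $\hat\pi_p$ is exactly optimal with high probability [1, Theorem 1]. Yet no rule based on samples can avoid the price.

### 4.2 The cost of adapting to the law

One might hope for a single rule that pays only $\mathfrak C_1+\mathfrak N$. This is impossible, and the extra term in Theorem 1 has the right form.

**Theorem 3.** *Let $d\ge2$, $N\ge d^2$, $L>0$ and $2L/N\le\nu\le2dL/N$. There is a family of two-action instances with $\mathfrak C_1=0$, $\|X\|_2\le L$ and $\mathfrak N\le\nu$ whose minimax risk is at least*
$$\frac1{32\sqrt n}\sqrt{\nu\,dL/N}.$$

At $\nu=2L/N$, this exceeds $(\mathfrak C_1+\mathfrak N)/\sqrt n$ by a factor of order $\sqrt d$.

### 4.3 Minimax rates for constrained instances

Let $\mathsf{CB}_q(\Lambda,L)$ contain the instances with $\mathfrak C_q\le\Lambda$, $\mathbb E\|X\|_2^2\le L^2$ and $\Delta\le1$.

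**Corollary 1.** *Let $q\in[1,\infty]$ and $n\ge L^2$, and define*
$$R=\frac1{\sqrt n}\min\Big\{L,\ \ d^{1/p}\Lambda+L\sqrt{\frac d{m+1}}\Big\}.$$
*The rule (2) has risk at most $2\beta R+\delta$ over $\mathsf{CB}_q(\Lambda,L)$. For some two-action feature map, every rule has worst-case risk at least $R/48$ over this class.*

So one rule is minimax optimal, up to logarithms, for all $(q,\Lambda,L)$ at once.

The guarantee of [1] improves on the pointwise rate $L/\sqrt n$ when $d^{1/p}\Lambda\ll L$. In that regime, the number of contexts needed to retain it is
$$m\asymp d^{1-2/p}L^2/\Lambda^2 .$$
This is $L^2/\Lambda^2$ for $\hat\pi_2$ and $dL^2/\Lambda^2$ for PUNC. For example, $L^2=d$ is the scale at which optimal and logged features have the same whitened size. With $\Lambda=1$, the guarantee of PUNC then requires order $d^2$ contexts, and the first $d$ contexts do not improve the rate at all.

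### 4.4 Large action sets

The factor $\beta$ grows like $\sqrt{\log A}$, and this dependence cannot be dropped. Call a law *sign-invariant* if flipping the sign of any coordinate preserves it.

**Theorem 4.** *Let $P$ be finitely supported and sign-invariant. There is a feature map with $2^d$ actions such that, for every $m\ge0$, the minimax risk over instances with $X\sim P$ is at least $\mathbb E\|\bar X\|_1/(64\sqrt n)$.*

The sampled version of PUNC in Section 3.3 matches this up to logarithms, for any number of actions. For $P$ uniform on $\{\pm1\}^d$ and $m=0$, we have $\mathbb E\|\bar X\|_1=\sqrt d\,\mathfrak N$, which is of order $\sqrt{\log A}\,\mathfrak N$.

### 4.5 Comparisons with earlier lower bounds

The lower bounds of [1, 5] apply to a learner who knows the initial distribution, and they are matched by upper bounds in terms of mean features. Those of [3] are tabular. Xiong et al. [6] prove an MDP lower bound with the expectation outside the norm, on one particular family. None of these quantifies the value of unlabeled contexts. Theorem 2 does so for every $m$ and every prescribed law, including laws on which the upper bounds of [1] are zero.

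## 5 Conclusion

Moving the expectation inside the coverage norm requires information about the test distribution. With few actions, the cost of learning it from samples is the nuclear norm $\mathfrak N$, law by law. Three questions remain.

- *Logarithms.* We do not know whether the logarithm in Theorem 2 can be removed.
- *Confidence.* Our bounds are in expectation. The optimal tail behavior over the sampled contexts is open.
- *Computation.* The first two bounds of Theorem 1 use only one-dimensional subspaces. The third uses exponentially many, and we have no efficient rule that attains it.

## Appendix A. Further literature

The rule $\hat\pi_2$ is the Bellman-consistent pessimism of [4]. Mean-feature and pointwise coverage are compared in [7]. Known and unknown context distributions are studied for online regret in [8]. That matching mean features matches values is the basis of apprenticeship learning [9].

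Several of our tools are borrowed. Adding the test point to the sample is the leave-one-out device of [10]. The union bound over subspaces is standard in model selection [11]. The identity behind Lemma 2 is the expected-projection formula for determinantal point processes [12], and the preconditioner $M^{1/2}$ is that of AdaGrad [13]. Equation (4) below is a regularized scatter equation of Maronna's type [14]. The information bound on a posterior mean follows [15]. See [16] for simple-regret lower bounds under a fixed design without contexts.

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 1

Fix a subspace $F$ of dimension $k$, and let $h\sim\mathcal N(0,I)$ be independent of $g$. By (1),
$$\mathbb Ee^{\|\Pi_Fg\|_2^2/4}=\mathbb Ee^{\langle\Pi_Fh,g\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi_Fh\|_2^2/4}=2^{k/2}.$$
The dictionary spans at most $K^k$ subspaces of dimension $k$. By Markov's inequality, the failure probability is at most
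$$\sum_{k\ge1}\big(\sqrt2Ke^{-\beta^2/4}\big)^k\le\sum_{k\ge1}(\delta/2)^k\le\delta.\qquad\square$$

### B.2 Proof of Lemma 2

Put $B=\xi\xi^\top-bI$. For an index set $J$, let $Z_J$ have columns $(x_i)_{i\in J}$, and let $F_J$ be their span. Expansion in principal minors gives, for $t>0$,
$$\det\big(I+tM(I+\varepsilon B)\big)=\sum_Jt^{|J|}\det\big(Z_J^\top(I+\varepsilon B)Z_J\big).$$
Terms with dependent columns vanish identically. Differentiating at $\varepsilon=0$ gives
$$\det(I+tM)\operatorname{tr}\big(B\,tM(I+tM)^{-1}\big)=\sum_Jt^{|J|}\det(Z_J^\top Z_J)\operatorname{tr}(B\,\Pi_{F_J}).$$
Every term on the right is nonpositive by assumption. Hence $\operatorname{tr}(BM(M+\tau^2I)^{-1})\le0$ for all $\tau>0$. Now use
$$M^{1/2}=\frac2\pi\int_0^\infty M(M+\tau^2I)^{-1}\,d\tau \tag{3}$$
to conclude that $\operatorname{tr}(BM^{1/2})\le0$. $\square$

We will apply the lemma when each $x_i$ is a difference of two dictionary elements. A $k$-dimensional span of such differences lies in a span of $2k$ dictionary elements. So the hypothesis holds with $b=2\beta^2$ for every $\xi\in\Xi_T$.

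### B.3 Proof of Theorem 1

**Step 1: reduction to the sample.** Let $s_N\sim\rho$ be a fresh context. Put $T=\{s_1,\dots,s_N\}$ and $X_i=\psi(s_i,\pi^\star(s_i))$. Since $\pi_T$ does not depend on the order of the contexts, exchangeability gives
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)=\mathbb E\,\frac1N\sum_{i=1}^N\big[r(s_i,\pi^\star(s_i))-r(s_i,\pi_T(s_i))\big].$$
The average on the right is always at most $\Delta$. Write $\hat x=\bar\psi_T(\pi_T)$. If $g\in\Xi_T$, then
$$\langle\hat x,\vartheta\rangle\ge\langle\hat x,Y\rangle-\|\hat x\|_T\ge\langle\bar X,Y\rangle-\|\bar X\|_T\ge\langle\bar X,\vartheta\rangle-2\|\bar X\|_T .$$
As $T$ is independent of $g$, Lemma 1 yields
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le\frac2{\sqrt n}\,\mathbb E\|\bar X\|_T+\delta\Delta .$$

The one-dimensional constraints give $\|X_i\|_T\le\beta\|X_i\|_2$, and $\|x\|_T\le\beta\|x\|_1$ for all $x$. This proves the first two bounds. It also gives $\|\bar X\|_T\le\beta\mathfrak C_1+\|\bar X-v\|_T$.

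**Step 2: the fluctuation.** Assume $D>0$, since otherwise $\bar X=v$. Split the indices into halves of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. Let $J$ be either half, and put $S=\sum_{i\in J}(X_i-v)$.

From the other half take $k=\lfloor N/4\rfloor$ disjoint pairs, with differences $x_1,\dots,x_k$. Set
$$M=\sum_{j\le k}x_jx_j^\top,\qquad H=(M+D^2I)^{1/2}\preceq M^{1/2}+DI .$$
Every $\xi\in\Xi_T$ has $\|\xi\|_2^2\le\beta^2d$. Lemma 2 and the Cauchy–Schwarz inequality therefore give
$$\|S\|_T\le\beta\,\big(2\operatorname{tr}M^{1/2}+dD\big)^{1/2}\,\big(S^\top H^{-1}S\big)^{1/2}.$$

Let $x$ be the difference of two fresh copies of $X$, and put $M_+=M+xx^\top$. Adding columns cannot decrease the nuclear norm, and $k+1\le N$. By the triangle inequality,
$$\mathbb E\operatorname{tr}M^{1/2}\le\mathbb E\operatorname{tr}M_+^{1/2}\le2N\mathfrak N .$$

Next, $M_+\preceq H^2$ and $x$ lies in the range of $M_+$. Operator monotonicity of the square root gives $x^\top H^{-1}x\le x^\top M_+^{-1/2}x$. The vector $S$ is independent of $H$, and $x_1,\dots,x_k,x$ are exchangeable. Hence
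$$\mathbb E\,S^\top H^{-1}S=\frac{|J|}2\,\mathbb E\,x^\top H^{-1}x\le\frac{|J|}{2(k+1)}\,\mathbb E\operatorname{tr}M_+^{1/2}\le2N\mathfrak N,$$
where we used $|J|\le2(k+1)$.

Apply Cauchy–Schwarz to the expectation, add the two halves, and divide by $N$:
$$\mathbb E\|\bar X-v\|_T\le2\beta\sqrt{2\mathfrak N\,(4\mathfrak N+dD/N)}\le\beta\Big(6\mathfrak N+3\sqrt{\mathfrak N\,dD/N}\Big).\qquad\square$$

### B.4 Proof of Proposition 1

The learner draws $X_1',\dots,X_N'$ independently from $P$ and adds them to the dictionary, which still has at most $K$ elements. It then runs (2) with $\bar\psi_T(\pi)$ replaced by $\bar\psi_T(\pi)-\bar X'$. This shift changes no comparison of true values. So Step 1 bounds the risk by $2\,\mathbb E\|\bar X-\bar X'\|_T/\sqrt n+\delta\Delta$.

Put $x_i=X_i-X_i'$, $S=\sum_ix_i$ and $M=\sum_ix_ix_i^\top$. Since $S$ lies in the range of $M$, Lemma 2 gives
$$\|S\|_T\le\sqrt2\,\beta\,(\operatorname{tr}M^{1/2})^{1/2}\,(S^\top M^{-1/2}S)^{1/2}.$$
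Flipping the sign of one $x_i$ preserves both the joint law and $M$. The cross terms therefore have mean zero, and
$$\mathbb E\,S^\top M^{-1/2}S=\mathbb E\operatorname{tr}M^{1/2}\le2N\mathfrak N.$$
By Cauchy–Schwarz, $\mathbb E\|\bar X-\bar X'\|_T\le2\sqrt2\,\beta\,\mathfrak N$. $\square$

## Appendix C. Proof of Theorem 2

Here and in Appendix D, all losses are multiplied by $\sqrt n$. Assume that $P$ is not a point mass, since otherwise $\mathfrak N=0$.

The test states are the ordered pairs $(u,u')$ of support points of $P$, and the two actions have features $u$ and $u'$. A state $(u,u)$ offers no real choice. We use such states to keep the law of $X$ fixed while $\vartheta$ varies.

**Step 1: choosing the prior.** Let $U,U'$ be independent with law $P$, and put $y=U-U'$. Fix $\tau>0$. By Brouwer's theorem on $\{0\preceq\Gamma\preceq I\}$, there is a positive definite $\Gamma\preceq I$ with
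$$\Gamma=\Big(I+N\,\mathbb E\frac{yy^\top}{\tau^2+y^\top\Gamma y}\Big)^{-1}. \tag{4}$$
Define
$$x=\Gamma^{1/2}y,\qquad\bar x=\frac{x}{\|x\|_2},\qquad w=\frac{\|x\|_2^2}{\tau^2+\|x\|_2^2},$$
with $\bar x=0$ when $x=0$. Inverting (4) and multiplying by $\Gamma^{1/2}$ on both sides gives
$$N\,\mathbb E[w\,\bar x\bar x^\top]=I-\Gamma,\qquad k_\tau:=N\,\mathbb Ew=\operatorname{tr}(I-\Gamma). \tag{5}$$
The prior is $\vartheta=\frac14\Gamma^{1/2}z$ with $z\sim\mathcal N(0,I)$. Almost surely, distinct support points have distinct rewards.

**Step 2: the test distribution.** Given $z$, draw a context as follows. Draw $(U,U')$. Let $U^+$ be the one with the larger reward and $U^-$ the other. With $\epsilon=\sqrt w/8$, output

- $(U,U')$ with probability $\epsilon$;
- $(U^+,U^+)$ with probability $\frac12-\epsilon$;
- $(U^-,U^-)$ with probability $\frac12$.

Given the pair, the optimal feature is equally likely to be $U$ or $U'$. Hence $X\sim P$ for almost every $z$.

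**Step 3: the contexts carry little information.** For each sampled context, reveal $(U,U')$ and which of $(U,U')$, $(U,U)$, $(U',U')$ was output. This only helps the learner. Call these observations $O$.

Given the pair, the outcome has law $(\epsilon,\frac12-\epsilon,\frac12)$ or $(\epsilon,\frac12,\frac12-\epsilon)$. Each has $\chi^2$-divergence $\epsilon^2/(1-\epsilon)\le2\epsilon^2$ from their average, which does not depend on $z$. Since $O$ and $Y$ are independent given $z$,
$$I(z;O\mid Y)\le2m\,\mathbb E\epsilon^2\le k_\tau/32 .$$

Let $z_Y=\mathbb E[z\mid Y]$ and $\hat z=\mathbb E[z\mid Y,O]$. Given $Y$, the vector $z$ is Gaussian with covariance at most $I$. Also, $z_Y$ is centered with covariance at most $I/16$.

By the Donsker–Varadhan inequality, a law whose mean differs by $h$ from that of such a Gaussian has KL divergence at least $\|h\|_2^2/2$ from it. So the matrix $Q=\mathbb E(\hat z-z_Y)(\hat z-z_Y)^\top$ satisfies
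$$\operatorname{tr}Q\le2I(z;O\mid Y)\le k_\tau/16. \tag{6}$$

**Step 4: the Bayes risk.** A state $(u,u')$ with $u\ne u'$ has probability $P(u)P(u')\epsilon$, whatever $z$ is. Encode the learner's action there by $\hat\sigma\in\{\pm1\}$. Its loss is
$$\tfrac18\|x\|_2\big(|\langle\bar x,z\rangle|-\hat\sigma\langle\bar x,z\rangle\big).$$
The expectation of the bracket is at least $\kappa(\bar x):=\sqrt{2/\pi}-\mathbb E|\langle\bar x,\hat z\rangle|$. Jensen's inequality gives $\kappa\ge0$, and Step 3 gives
$$\kappa(\bar x)\ge\sqrt{2/\pi}-\tfrac14-\sqrt{\bar x^\top Q\bar x}\ge\tfrac12-\sqrt{\bar x^\top Q\bar x}.$$

Let $\mathcal R$ be the supremum over $\tau$ of the Bayes risks. It is finite, and it is at most the minimax risk. We have shown that, for every $\tau$,
$$\mathcal R\ge\tfrac1{64}\,\mathbb E\big[\sqrt w\,\|x\|_2\,\kappa(\bar x)\big].$$

By (5), (6) and Cauchy–Schwarz,
$$\mathbb E\big[w\sqrt{\bar x^\top Q\bar x}\big]\le\sqrt{k_\tau/N}\,\sqrt{\operatorname{tr}Q/N}\le k_\tau/(4N).$$
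Thus $\mathbb E[w\kappa]\ge k_\tau/(4N)$. Put $B=256N\mathcal R$. Since $\sqrt w\,\|x\|_2\ge\tau w$, we obtain
$$\tau k_\tau\le B\quad\text{for all }\tau>0. \tag{7}$$
In particular $B>0$. If $k_\tau\le1$, then (6) gives $\kappa\ge\frac14$ everywhere, and so
$$N\,\mathbb E\big[\sqrt w\,\|x\|_2\big]\le B. \tag{8}$$

**Step 5: integrating over scales.** Let $y_1,\dots,y_N$ be independent copies of $y$. Put $G=\sum_iy_iy_i^\top$ and $f_\tau(G)=\operatorname{tr}\big(G(G+\tau^2I)^{-1}\big)$. Jensen's inequality over the copies of $U'$, followed by (3), gives
$$N\mathfrak N\le\mathbb E\operatorname{tr}G^{1/2}=\frac2\pi\int_0^\infty\mathbb Ef_\tau(G)\,d\tau .$$

We use three facts about $f_\tau$. It is at most the rank, so $f_\tau(G)\le d_0:=\min\{d,N\}$. It is subadditive on positive semidefinite matrices, because $(G+G'+\tau^2I)^{-1}\preceq(G+\tau^2I)^{-1}$. Finally, completing the square shows that
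$$f_\tau(G)=\min_W\big\{\|I-W\|_F^2+\tau^{-2}\operatorname{tr}(WGW^\top)\big\}.$$

Apply this formula with $W=\Gamma^{1/2}$ to the sum of the terms with $\|\Gamma^{1/2}y_i\|_2\le\tau$. By subadditivity, each remaining term adds at most $1$. Since $\|I-\Gamma^{1/2}\|_F^2\le\operatorname{tr}(I-\Gamma)$,
$$\mathbb Ef_\tau(G)\le k_\tau+N\,\mathbb E\min\{1,\|x\|_2^2/\tau^2\}\le3k_\tau .$$
With $\tau_0=2B$, inequality (7) now gives
$$\int_0^{\tau_0}\mathbb Ef_\tau(G)\,d\tau\le\int_0^{2B}\min\{d_0,3B/\tau\}\,d\tau\le B+3B\log(2d_0).$$

For the remaining range, subadditivity gives
$$\int_{\tau_0}^\infty\mathbb Ef_\tau(G)\,d\tau\le N\,\mathbb E\Big[\|y\|_2\arctan\frac{\|y\|_2}{\tau_0}\Big]\le\frac{\pi N}2\,\mathbb E\frac{\|y\|_2^2}{\sqrt{\tau_0^2+\|y\|_2^2}}.$$
At $\tau=\tau_0$, inequality (7) gives $k_\tau\le\frac12$, so $\frac12I\preceq\Gamma\preceq I$. The last fraction is then at most $2\sqrt w\,\|x\|_2$. By (8), this integral is at most $\pi B$.

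Altogether $N\mathfrak N\le6B\log(2d_0)$, that is,
$$\mathcal R\ge\frac{\mathfrak N}{1536\log(2d_0)}.$$

For the last claim, choose $\tau$ whose Bayes risk is at least $\mathcal R/2$. Every rule has loss at most $D\|\vartheta\|_2$. Conditioning the prior on a large enough ball therefore leaves Bayes risk at least $\mathcal R/4$. The ball does not depend on $n$, and $\Delta\le D\|\vartheta\|_2/\sqrt n$. $\square$

## Appendix D. Remaining proofs for Section 4

We use Assouad's method. Let $\vartheta=\sigma/4$ with $\sigma$ uniform on $\{\pm1\}^d$. Suppose that
$$m\,\mathrm{KL}(\rho_\sigma\|\rho_{\sigma'})\le3/8 \tag{9}$$
whenever $\sigma$ and $\sigma'$ differ in one coordinate. The rewards add $1/8$ to the divergence. By Pinsker's inequality, the two laws of the data are within total variation $1/2$. Hence any guess of $\sigma_j$ errs with probability at least $1/4$, even given the other coordinates.

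### D.1 A two-action family

Fix $0\le\ell\le L$ and $\alpha,\gamma\in[0,\frac12]$ with $N\alpha\gamma^2\le\frac18$. Draw a context as follows.

- With probability $\frac12$, pick $j$ uniformly. The two features are $\pm\ell e_j$.
- With probability $\alpha$, draw $u\in\{\pm1\}^d$ with independent coordinates and $\mathbb Eu=-\gamma\sigma$. Both features equal $Lu/\sqrt d$.
- Otherwise both features are zero.

Neighboring test distributions have divergence $\alpha\gamma\log\frac{1+\gamma}{1-\gamma}\le3\alpha\gamma^2$, so (9) holds. A wrong sign at coordinate $j$ costs $\ell/(4d)$. Therefore
$$\text{Bayes risk}\ge\frac\ell{16},\qquad\|X\|_2\le L,\qquad v=\Big(\frac\ell{2d}-\frac{\alpha\gamma L}{\sqrt d}\Big)\sigma. \tag{10}$$
In particular, $v=0$ when $\ell=2\alpha\gamma L\sqrt d$.

### D.2 Proof of Theorem 3

Put $k=\nu N/(2L)\in[1,d]$, and choose
$$\alpha=k/N,\qquad\gamma=1/\sqrt{8k},\qquad\ell=2\alpha\gamma L\sqrt d=\tfrac12\sqrt{\nu dL/N}.$$
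These parameters are admissible because $N\ge d^2$ and $d\ge2$. They give $v=0$.

Columns from the second type of context contribute at most $kL$ to the expected nuclear norm. Columns from the first type contribute at most $\sqrt d$ times their Frobenius norm, hence at most
$$\ell\sqrt{dN}=Ld\sqrt{k/(2N)}\le kL.$$
Thus $\mathfrak N\le2kL/N=\nu$, and (10) gives the claim. $\square$

### D.3 Proof of Corollary 1

The upper bound follows from Theorem 1, since $\mathbb E\|X\|_2\le L$ and
$$\mathbb E\|\bar X\|_1\le\|v\|_1+\sqrt d\,\mathbb E\|\bar X-v\|_2\le d^{1/p}\Lambda+L\sqrt{d/N}.$$

For the lower bound, take a feature map containing the states of two families from Section D.1.

- In the first, $\alpha=\gamma=0$ and $\ell_1=\min\{L,d^{1/p}\Lambda\}$. Then $\mathfrak C_q=\ell_1d^{-1/p}/2\le\Lambda$.
- In the second, $\alpha=\frac12$, $\gamma=\frac12\max\{N,d\}^{-1/2}$ and $\ell_2=\frac L2\min\{1,\sqrt{d/N}\}$. Then $v=0$.

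Both have $\Delta\le L/(2\sqrt n)\le1$. Since $\sqrt n\,R\le\ell_1+2\ell_2\le3\max\{\ell_1,\ell_2\}$, the claim follows from (10). $\square$

### D.4 Proof of Theorem 4

Let $a=(a_1,\dots,a_d)$ be the absolute values of the coordinates of a draw from $P$. If $\mathbb P(a_j>0)\le1/N$, put $h_j=\mathbf 1\{a_j>0\}$. Otherwise put $h_j=\min\{1,a_j/t_j\}$, with $t_j>0$ chosen so that $\mathbb Eh_j^2=1/N$.

We claim that the $j$-th coordinate of $\bar X$ satisfies
$$\mathbb E|\bar X_j|\le2\,\mathbb E[a_jh_j]. \tag{11}$$
The first case is immediate. In the second, split each summand at level $t_j$. The large part contributes at most $\mathbb E[a_jh_j]$. The small part is centered by sign invariance, so it contributes at most
$$\sqrt{t_j^2\,\mathbb Eh_j^2/N}=t_j\,\mathbb Eh_j^2\le\mathbb E[a_jh_j].$$

A context is a product set $\prod_jS_j$ of features, listed with repetitions to give $2^d$ actions. To draw one, first draw $a$ and put $\epsilon_j=h_j/4$. Then, independently over $j$, let $S_j$ equal $\{\pm a_j\}$, $\{\sigma_ja_j\}$ or $\{-\sigma_ja_j\}$, with probabilities $\epsilon_j$, $\frac12-\epsilon_j$ and $\frac12$ respectively.

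Given $a$, the optimal feature has independent uniform signs, so $X\sim P$. Flipping $\sigma_j$ gives divergence at most
$$\mathbb E\big[-\epsilon_j\log(1-2\epsilon_j)\big]\le4\,\mathbb E\epsilon_j^2\le\frac1{4N},$$
so (9) holds.

The probability of a context in which $S_j$ has two elements does not depend on $\sigma_j$, and a wrong sign there costs $a_j/2$. By (11), the Bayes risk is at least
$$\frac18\sum_j\mathbb E[\epsilon_ja_j]=\frac1{32}\sum_j\mathbb E[a_jh_j]\ge\frac1{64}\,\mathbb E\|\bar X\|_1.\qquad\square$$
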